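# THE RATE OF CONVERGENCE OF THE GABAY–MERCIER DUAL ALGORITHM FOR THE FLOW OF A BINGHAM FLUID IN A PIPE

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the alternating direction method of multipliers, in function space, for the flow of a Bingham fluid in a pipe. The cross section is smooth and simply connected, and the load is bounded and of bounded variation. For every $\varepsilon>0$ and all stepsizes $0<\rho<2r$, the velocity converges in $H^1$ at the rate $n^{-3/4+\varepsilon}$, and the multiplier converges strongly in $L^2$ at the rate $n^{-1/4+\varepsilon}$. An example with a nonconstant load shows that neither exponent can be improved in an estimate uniform over bounded initial data.

The proof rests on a Hölder error bound for the set of equilibrium stresses, which needs no information on the rigid zones. The same bound gives the rate $n^{-3/2+\varepsilon}$ for a restarted accelerated method.

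## 1. INTRODUCTION

The steady flow of a Bingham fluid along a pipe of cross section $\Omega$ is described [1] by the problem

$$(\mathcal P)\qquad \operatorname*{Inf}_{v\in V}\Big\{f(Av)-\int_\Omega bv\Big\},\qquad f(y)=\int_\Omega\big(\tfrac12|y|^2+|y|\big).$$

Here $V=H^1_0(\Omega)$, $Y=L^2(\Omega)^2$ and $A=\nabla$. The viscosity and the yield stress have been scaled to 1. We call $u$ the solution, and we assume throughout that

$$\Omega\subset\mathbb R^2\text{ is bounded, simply connected, with }C^\infty\text{ boundary }\Gamma;\qquad b\in BV(\Omega)\cap L^\infty(\Omega).\tag{1.1}$$

This includes the physical case of a constant pressure drop $b$.

The dual algorithm of Gabay and Mercier [2], suggested by Glowinski and Marrocco [3], is now called ALG2 or ADMM. Given $y^n,\lambda^n\in Y$, it computes $v^{n+1}\in V$, $y^{n+1}$ and $\lambda^{n+1}$ from

$$\begin{aligned}&r(Av^{n+1},Av)=(ry^n-\lambda^n,Av)+\textstyle\int_\Omega bv\qquad\forall v\in V,\\&\lambda^n+r(Av^{n+1}-y^{n+1})\in\partial f(y^{n+1}),\\&\lambda^{n+1}=\lambda^n+\rho(Av^{n+1}-y^{n+1}).\end{aligned}\tag{1.2}$$

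For $0<\rho<2r$, it is proved in [2] that $v^n\to u$ and that $\lambda^n$ stays bounded. In the computations reported there for $(\mathcal P)$, the velocity settles much sooner than the multiplier, whose convergence is left open. The multiplier is the shear stress. It is not unique in the rigid zones, where $\nabla u=0$.

Later theory gives weak convergence of the multipliers [4, 5] and rates of order $n^{-1/2}$. For general convex problems, neither conclusion can be improved [6, 7, 8]. The linear rates of [9] require a Lipschitz gradient, which $f$ does not have. For viscoplastic flow, Treskatis, Moyers-González and Price [10] obtain the velocity rate $n^{-1/2}$ for the dual gradient method and $n^{-1}$ for an accelerated method. They also observe faster convergence of the unaccelerated iteration than its bound predicts. We know of no earlier rate for the stress in $(\mathcal P)$.

We prove that (1.2) satisfies

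$$\|A(v^n-u)\|\le Cn^{-\theta},\qquad\|\lambda^n-\lambda^\infty\|\le Cn^{1/2-\theta}\qquad\text{for every }\theta<\tfrac34,$$

where $\lambda^\infty$ is an exact multiplier. Under (1.1), neither estimate can hold with $\theta>3/4$ uniformly over bounded initial data.

The main step is an error bound. An equilibrated stress whose dual energy exceeds the minimum by $\eta^2$ lies within $C\eta^{1/3-\varepsilon}$ of an exact stress. The passage from such a bound to a rate is well known [11, 12]. The difficulty is the bound itself. The exact stresses are the solutions of a continuous maximal flow problem [13] whose capacity constraint has no interior point, and we assume nothing about its minimal cuts.

The article is organized as follows. In Section 2 we construct a reference stress with nearly square integrable derivatives. In Section 3 we make a nearly optimal stress respect the capacity, at the price of a small defect of equilibrium. In Section 4 we restore equilibrium and obtain the error bound. Section 5 gives the rates, and Section 6 their optimality.

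## 2. DUALITY AND A REFERENCE STRESS

*The dual problem*

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and scalar product of $L^2$, and $\|\cdot\|_1$ for the norm of $L^1$. Let

$$\Sigma=\{\sigma\in Y:-\operatorname{div}\sigma=b\},\qquad\Sigma^*=\Sigma\cap\partial f(Au).$$

The set $\Sigma^*$ of multipliers is nonempty [2, Theorem 2.1]. The conjugate of $f$ is $f^*(\sigma)=\frac12\|(|\sigma|-1)_+\|^2$. Its gradient is 1-Lipschitz and has modulus $(|\sigma|-1)_+$. Put

$$\mathcal D(\sigma)=f^*(\sigma)+f(Au)-(\sigma,Au).$$

Strong convexity of $f$ gives

$$\tfrac12\|\nabla f^*(\sigma)-Au\|^2\le\mathcal D(\sigma).\tag{2.1}$$

With $w=|\nabla u|$, we have

$$\mathcal D(\sigma)=\tfrac12\|(|\sigma|-1)_+\|^2-\tfrac12\|w\|^2\qquad(\sigma\in\Sigma),\tag{2.2}$$

and $\Sigma^*$ is the set of zeros of $\mathcal D$ in $\Sigma$.

*Conventions for Sections 2 to 4*

We fix a sufficiently small $\eta>0$ and set

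$$\kappa=\eta^{2/3},\qquad t=\eta^6,\qquad L=\log(1/\eta).$$

Constants $C,c$ are independent of $\eta$. The notation $X\lesssim X'$ means $X\le CL^CX'$. *Negligible* means $O(\eta^{10})$. We put $\xi^\perp=(-\xi_2,\xi_1)$.

Near $\Gamma$, let $d(x)$ be the distance to $\Gamma$ and $x^*$ the mirror image of $x$. Unless we say otherwise, functions are extended across $\Gamma$ by even reflection.

For $\Phi\in H^1$, let $\Phi^\flat(x)$ be its mean on $B(x,\eta^{100})$. Apply Poincaré's inequality on $O(L)$ dyadic discs, as in the logarithmic inequality of [14]. For $|x-y|\le R$ and $\eta^{100}\le R\le c$, this gives

$$\|\Phi-\Phi^\flat\|\le C\eta^{100}\|\nabla\Phi\|,\qquad\big|\Phi^\flat(y)-\operatorname{mean}_{B(x,R)}\Phi\big|\le CL\|\nabla\Phi\|_{L^2(B(x,4R))}.\tag{2.3}$$

*The reference stress*

Choose $b_t\in C^\infty(\bar\Omega)$ with $\|b_t-b\|\le t$ and $\|b_t\|_\infty+\|\nabla b_t\|_1\le C$. Following [15], let $\bar u\in V$ minimize

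$$\int_\Omega\Big(\tfrac12|\nabla v|^2+\sqrt{t^2+|\nabla v|^2}-b_tv\Big).$$

Its Euler equation is uniformly elliptic, so $\bar u\in C^\infty(\bar\Omega)$. Define

$$W=\sqrt{t^2+|\nabla\bar u|^2},\quad a=1+W,\quad\mathbf p=(p,s)=\frac{(\nabla\bar u,t)}W,\quad\bar\sigma=ap.$$

Then $\mathbf p$ is a unit vector of $\mathbb R^3$, $p$ is normal on $\Gamma$, and $-\operatorname{div}\bar\sigma=b_t$. Comparison of the energies gives $\|W-w\|\le C\sqrt t=C\eta^3$.

The next estimate localizes the $H^2$ estimate of Brezis [16], in the manner of the weighted estimates of [17].

**PROPOSITION 2.1.** *We have $W\le C$ and, for every $\tau>0$,*

$$\int_{\{W\le\tau\}}\big(|D^2\bar u|^2+W|\nabla\mathbf p|^2\big)\le C\tau.\tag{2.4}$$

*Consequently $\|\nabla\mathbf p\|^2+\|\nabla\sqrt W\|^2\le CL$.*

*Proof.* Stampacchia's truncation method [18] bounds $\bar u$. For large constants $C_1$ and then $C_2$, the functions $\pm C_2(1-e^{-C_1d})$ are barriers near $\Gamma$, uniformly in $t$. Thus $|\nabla\bar u|\le C$ on $\Gamma$.

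Let $H=D^2\bar u$ and $\mathsf A=I+W^{-1}(I-p\otimes p)$, so that $D\bar\sigma=\mathsf AH$. For a convex radial function $G$, put $Z=G'(\nabla\bar u)$. Both $Z$ and $\bar\sigma$ are normal on $\Gamma$. Two integrations by parts [19, §3.1] give

$$\int_\Omega\operatorname{tr}(\mathsf AHG''H)=-\int_\Omega b_t\operatorname{div}Z-\int_\Gamma\mathsf k\,(\bar\sigma\cdot\mathbf n)(Z\cdot\mathbf n),\tag{2.5}$$

where $\mathsf k$ is the curvature and $\mathbf n$ the outer normal.

First take $G(\xi)=\frac12(|\xi|-l)_+^2$ with $l>\sup_\Gamma|\nabla\bar u|$. Since $\mathsf A\ge I$ and $|\operatorname{div}Z|^2\le2\operatorname{tr}(HG''H)$, we obtain

$$\|\nabla(|\nabla\bar u|-l)_+\|^2\le C\operatorname{meas}\{|\nabla\bar u|>l\}.$$

Stampacchia's lemma yields $W\le C$.

Next take $G(\xi)=\sqrt{\tau^2+|\xi|^2}$. Now $|Z|\le1$, so the right side of (2.5) is bounded after one integration by parts. On $\{W\le\tau\}$ we have $G''\ge cI/\tau$, and

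$$\operatorname{tr}(H\mathsf AH)=|H|^2+W|\nabla\mathbf p|^2.$$

This proves (2.4). The last assertion follows by summing over the $O(L)$ dyadic ranges of $W$. ■

For a field $\sigma=\bar\sigma+q$, introduce

$$F=\max(1,|\sigma|)-a,\qquad e=\max(1,|\sigma|)-p\cdot\sigma\ge0.$$

Then, for every $\xi\in\mathbb R^2$,

$$p\cdot q=F-e+as^2,\qquad s^2\le2e,\qquad|q|^2\le C(e+F^2),\tag{2.6}$$

$$|q\cdot\xi|\le C(e+|F|)|\xi|+|q|\,|p^\perp\cdot\xi|.\tag{2.7}$$

To see this, write $q=F\hat\sigma+a(\hat\sigma-p)$ with $\hat\sigma=\sigma/\max(1,|\sigma|)$, and use $I=p\otimes p+p^\perp\otimes p^\perp+s^2I$.

Finally, let $K_x=\{q\in\mathbb R^2:|\bar\sigma(x)+q|\le a(x)\}$, and let $K$ be the set of fields with $q(x)\in K_x$ a.e. It is convex, bounded in $L^\infty$, and contains 0.

## 3. REMOVAL OF THE EXCESS STRESS

**PROPOSITION 3.1.** *If $\sigma\in\Sigma$ and $\mathcal D(\sigma)\le\eta^2$, there is $q_1\in K$ with*

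$$\|\bar\sigma+q_1-\sigma\|\lesssim\sqrt\kappa,\qquad\|\operatorname{div}q_1\|_1\lesssim\kappa.$$

After changing $\sigma$ by $O(t)$ in $L^2$, we may assume that $q=\sigma-\bar\sigma=\nabla^\perp\zeta$ with $\zeta\in C^\infty(\bar\Omega)$. We have

$$\|F\|\le C\eta,\qquad\int We\le C\eta^2.\tag{3.1}$$

The first bound follows from (2.1). For the second, $\int Wp\cdot q=\int\nabla\bar u\cdot q=0$ and $Ws^2\le t$, so (2.6) gives $\int We=\int WF+O(t)$. By (2.2), $\int WF\le\eta^2+C\eta^3$.

*Truncation*

The first lemma is a Lipschitz truncation that preserves the Lipschitz constant to high accuracy; compare Müller [20]. We use the following theorem of Córdoba [21]. The maximal operator over planar rectangles of arbitrary size and direction, with side ratio at most $N\ge2$, has $L^2$ norm at most $C(\log N)^C$.

Set

$$W'=\big((\sqrt W)^\flat\big)^2,\qquad g=(|\sigma|-1-W')_+,\qquad a^\#(x)=1+\sup_{B(x,2\kappa)}W'.$$

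Then $\|g\|\le C\eta$. Let $g_\kappa(x)$ be the mean of $g$ on $B(x,\kappa)$.

**LEMMA 3.1.** *There are a set $O$ with $|O|\lesssim\kappa$ and a Lipschitz function $z$, zero outside $O$, such that $\|z\|\lesssim\kappa^2$ and*

$$|\sigma+\nabla^\perp z|\le a':=a^\#+C(\kappa+g_\kappa).$$

*Proof.* Let $\mathcal M$ be the above maximal operator, with $N=C/\sqrt\kappa$. Put

$$O=\{\mathcal Mg>\kappa\},\qquad\Pi=C\sqrt\kappa\,1_O\,\mathcal Mg.$$

Then $|O|\lesssim\eta^2/\kappa^2=\kappa$ and $\|\Pi\|\lesssim\kappa^2$. The form $\alpha=\sigma_2dx_1-\sigma_1dx_2$ has bounded exterior derivative. We claim that every Lipschitz path $\ell$ in $\bar\Omega$ from $x$ to $y$ satisfies

$$\int_\ell\alpha\le\int_\ell a'+\Pi(x)+\Pi(y).\tag{3.2}$$

Parametrize $\ell$ by arc length on $[0,S]$. For $l\le S/2$, let $E_1,E_2$ be the amounts by which the two end arcs of length $l$ exceed their chords, and let $E=E_1+E_2$. Choose the first $l$ for which $l(E+\kappa l)=\kappa^2$, or $l=S/2$ if there is none. Put $h=c_0\sqrt{l(E+\kappa l)}$, with $c_0$ small. Then

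$$l\le\sqrt\kappa,\qquad c_0\sqrt\kappa\,l\le h\le Cl,\qquad h\le c_0\kappa,$$

and $h=c_0\kappa$ if $l<S/2$.

For $\xi\in B(0,h)$, let $\ell_\xi$ run straight from $x$ to $\ell(l)+\xi$, follow $\ell+\xi$ up to the parameter $S-l$, and run straight to $y$. By the Cauchy–Schwarz inequality, an end arc is within $\sqrt{2lE_i}$ of its uniformly parametrized chord. Hence $|\ell_\xi-\ell|\le2\kappa$.

Reflect into $\bar\Omega$ any part of $\ell_\xi$ that leaves it. This multiplies lengths by at most $1+C\kappa$. Stokes' formula gives

$$\int_\ell\alpha\le(1+C\kappa)\int_{\ell_\xi}(1+W'+g)+C\kappa S.$$

We average over $\xi$. The middle part contributes at most the integral of $a^\#+Cg_\kappa$ along the middle part of $\ell$.

The mean length of the $i$-th end segment is at most

$$\sqrt{(l-E_i)^2+h^2}\le l-E_i/2+h^2/(2l).$$

Since $1\le a^\#\le C$, the integral of $1+W'$ on the two segments exceeds that of $a^\#$ on the end arcs by at most $-E/2+Cc_0^2(E+\kappa l)$. For small $c_0$ this is at most $\kappa l$.

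The mean integral of $g$ on the first segment is at most

$$Cl\int_0^1\operatorname{mean}_{B(x+\tau(\ell(l)-x),\,\tau h)}g\;d\tau.$$

For $\tau\in[2^{-j-1},2^{-j}]$, these discs lie in a rectangle containing $x$, with sides comparable to $2^{-j}(|\ell(l)-x|+h)$ and $2^{-j}h$. Their contribution to the integral is at most $C2^{-j}$ times the mean of $g$ on that rectangle. The total is therefore at most $Cl\,\mathcal Mg(x)\le C\kappa l+\Pi(x)$. The other end is treated in the same way, and (3.2) follows.

Now define

$$z(y)=\inf\Big\{\Pi(x)+\int_\ell a'-\int_\ell\alpha\Big\},$$

the infimum being over all $x$ and all paths from $x$ to $y$. By (3.2) and the constant path, $|z|\le\Pi$. Prolonging paths by short segments shows that $z$ is Lipschitz and $|\alpha+dz|\le a'$ a.e. ■

*Transition to the yielded zone*

In the yielded zone the majorant $a'$ is too crude, and we shall replace $\sigma$ there by $\bar\sigma$. Put $\Theta=\min(1,W/\kappa)$ in $\Omega$ and $\Theta=0$ outside. Let $\Theta_\kappa=\Theta*\varphi$, where $\varphi$ is a standard radial mollifier supported in $B(0,\kappa)$.

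**LEMMA 3.2.** *In $\Omega$ we have*

$$|\nabla\Theta_\kappa|\le C/\kappa,\qquad\|\nabla\Theta_\kappa\|\le C\kappa^{-1/2},\qquad\|p^\perp\cdot\nabla\Theta_\kappa\|\lesssim1,\qquad\int\Theta_\kappa e\lesssim\kappa^2.$$

*Proof.* The first bound is immediate. By (2.4), $\|\nabla\Theta\|_{L^2(\Omega)}^2\le C/\kappa$. The strip $\{d<\kappa\}$ has area $O(\kappa)$, and the second bound follows.

The field $X=\Theta p$ is normal on $\Gamma$, and equals $\nabla\bar u/\kappa$ where $W<\kappa$. Hence $|\operatorname{curl}X|\le C\Theta|\nabla\mathbf p|$, with no term on $\Gamma$. The third bound follows from

$$|p^\perp\cdot\nabla\Theta_\kappa|(x)\le|\varphi*\operatorname{curl}X|(x)+\int_\Omega|\nabla\varphi(x-y)|\,|p(x)-p(y)|\,dy.$$

For the last bound, use the probability kernel $\psi(x)=(2\pi\kappa|x|)^{-1}1_{|x|<\kappa}$. Integration along rays gives $|\zeta*\psi-\zeta|\le\kappa\,|\nabla\zeta|*\psi$.

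Extend $\zeta$ evenly, keep $q=\nabla^\perp\zeta$, and extend $p$ by $p(y)=-(Dy^*)^Tp(y^*)$. This extension is in $H^1$ because $p$ is normal on $\Gamma$. Outside $\Omega$ it satisfies $(p\cdot q)(y)=|\det Dy^*|\,(p\cdot q)(y^*)$. On $\Omega$, put

$$\hat\Theta(y)=(\Theta*\psi)(y)+(\Theta*\psi)(y^*),$$

the second term being zero away from $\Gamma$. Integration by parts and the Cauchy–Schwarz inequality give

$$\Big|\int_\Omega X\cdot(q*\psi-q)\Big|\le\int_\Omega|\operatorname{curl}X|\,|\zeta*\psi-\zeta|\lesssim\kappa\Big(\int_\Omega\hat\Theta|q|^2\Big)^{1/2}.$$

In $\iint\Theta(x)\psi(x-y)\,p(x)\cdot q(y)$, we may replace $p(x)$ by $p(y)$ with an error of the same size, by Proposition 2.1. Therefore

$$\Big|\int_\Omega(\hat\Theta-\Theta)\,p\cdot q\Big|\lesssim\kappa\Big(\int_\Omega\hat\Theta|q|^2\Big)^{1/2}.$$

Insert (2.6), and use

$$\int\Theta e\le C\kappa^2,\qquad\|\hat\Theta-\Theta\|\,\|F\|\le C\sqrt\kappa\,\eta=C\kappa^2,\qquad\int\hat\Theta s^2\lesssim\int\Theta s^2+\kappa^2\lesssim\kappa^2.$$

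We obtain $\int\hat\Theta e\lesssim\kappa^2+\kappa(\int\hat\Theta e)^{1/2}$. Thus $\int\hat\Theta e\lesssim\kappa^2$, and $\Theta_\kappa\le C\hat\Theta$. ■

*Proof of Proposition 3.1.* Put $\sigma'=\sigma+\nabla^\perp z=\bar\sigma+q'$. This field is bounded, $q'$ is divergence free, and $\|q'-q\|\lesssim\sqrt\kappa$.

If $\Theta_\kappa(x)\le1/3$, then $W<\kappa$ on a fixed fraction of $B(x,\kappa)$. Apply Poincaré's inequality and (2.3) to $\sqrt W$. We find

$$a'\le1+\vartheta\quad\text{on }\{\Theta_\kappa\le1/3\},\qquad\vartheta=C\kappa+C\big(L^2\kappa^2|\nabla\sqrt W|^2+g1_{\{g>\kappa\}}\big)*\varphi_1,$$

where $\varphi_1$ is a mollifier of radius $C\kappa$, at least $c\kappa^{-2}$ on $B(0,20\kappa)$. The convolution term has $L^1$ norm $\lesssim\kappa^2$. Hence

$$\|\vartheta\|_1+\|\nabla\vartheta\|_1\lesssim\kappa,\qquad\int_O\vartheta\lesssim\kappa^2.$$

Let $\chi\in[0,1]$ be a smooth function of $\Theta_\kappa$, equal to 1 for $\Theta_\kappa\le1/8$ and to 0 for $\Theta_\kappa\ge1/4$. Define $q_1$ by

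$$\bar\sigma+q_1=(1-\vartheta)_+(\bar\sigma+\chi q').$$

Since $|\bar\sigma+\chi q'|\le a+\vartheta$ and $a\ge1$, we have $q_1\in K$. Lemma 3.2 and (2.6) give $\|(1-\chi)q\|\lesssim\kappa$, so $\|q_1-q\|\lesssim\sqrt\kappa$.

It remains to prove $\|q'\cdot\nabla\chi\|_1\lesssim\kappa$. Let $T=\{1/8\le\Theta_\kappa\le1/4\}$. On $T\setminus O$ we have $q'=q$, and (2.7) bounds the integral by

$$C\kappa^{-1}\int_Te+C\|F\|\,\|\nabla\chi\|+\|q\|_{L^2(T)}\|p^\perp\cdot\nabla\chi\|\lesssim\kappa.$$

For $T\cap O$, take a smooth function $\chi_1\in[0,1]$ of $\Theta_\kappa$, equal to 1 on $T$ and supported in $\{1/16<\Theta_\kappa<1/3\}$. Lemma 3.2 gives $\|\operatorname{curl}(\chi_1p)\|\lesssim1$. Let $e',F'$ be associated with $\sigma'$. On the support of $\chi_1$ we have $e'\le1+\vartheta-p\cdot\sigma'$, so

$$\int_O\chi_1e'\le\int_O\chi_1(e+\vartheta)+\|z\|\,\|\operatorname{curl}(\chi_1p)\|\lesssim\kappa^2.$$

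On the same support, $|F'|\le\vartheta+|W-W'|$. Thus $\int_{T\cap O}(e'+|F'|+|q'|^2)\lesssim\kappa^2$. Another application of (2.7) and Lemma 3.2 completes the proof. ■

## 4. RESTORATION OF EQUILIBRIUM

Fix $\varepsilon\in(0,1/10)$; constants may now depend on it.

**PROPOSITION 4.1.** *Let $q\in K$ and $\|\operatorname{div}q\|_1\le\kappa_1$, where $\kappa\le\kappa_1\lesssim\kappa$. There is $q'\in K$, within $t$ in $L^2$ of a divergence free field, such that*

$$\|q'-q\|\le\eta^{-2\varepsilon}\sqrt\kappa.$$

*Reduction to level curves*

Suppose that this is false. The set $\mathcal C=\{q'\in K:\|q'-q\|\le\eta^{-2\varepsilon}\sqrt\kappa\}$ is convex and weakly compact. By separation and density, there is $v\in C_c^\infty(\Omega)$ with $\|\nabla v\|_1=1$ and

$$\sup_{q'\in\mathcal C}\int q'\cdot\nabla v+t\|\nabla v\|<0.\tag{4.1}$$

In particular $\|\nabla v\|\le C/t$. We shall contradict (4.1) by choosing $q'$ separately on different level curves of $v$.

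Almost every level set of $v$ is a finite union of smooth Jordan curves. A *bundle* is a measurable union $U$ of such curves. Its *mass* is $m(U)=\int_U|\nabla v|$.

Let $\varpi$ be the measure on curves obtained by counting the components of each level and integrating over the levels. The coarea formula gives

$$1_U\nabla v=\nabla v_U,\qquad v_U=\int_{\Lambda\subset U}\pm1_{\operatorname{int}\Lambda}\,d\varpi(\Lambda).\tag{4.2}$$

The function $v_U$ is Lipschitz and vanishes outside $\Omega$.

The support function of $K_x$ is

$$B(\xi)=a|\xi|-\bar\sigma\cdot\xi=\tfrac12a|\xi|\,\big|\mathbf p-(\xi/|\xi|,0)\big|^2.$$

If $n$ is a unit normal of a curve $\Lambda$, the divergence theorem gives

$$|\Lambda|\le\int_\Lambda B(n)+C\,|\operatorname{int}\Lambda|.\tag{4.3}$$

Choose $l_0\in(0,1)$ so that $\int_\Lambda B(n)\ge\frac34|\Lambda|$ whenever $\operatorname{diam}\Lambda<l_0$. Call these curves *short*, and the others *long*.

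Let $U$ be a bundle of long curves with $m(U)\ge\eta^{13}$. Normalize by

$$\phi=v_U/m(U),\qquad\nu=\nabla\phi,$$

and divide $\varpi$ by $m(U)$ as well. Then

$$\|\nu\|_1=1,\qquad\|\nu\|\le C\eta^{-19},\qquad\|\phi\|_\infty\le1/l_0,\qquad\Big|\int q\cdot\nu\Big|\le\delta_0^2:=\kappa_1/l_0.\tag{4.4}$$

Let $E(x)$ be the projection of $\nu(x)$ on $K_x$, and put $Z=\nu-E$. Both vanish outside $U$, and

$$E\cdot\nu=|E|^2+B(Z).$$

*Nearly minimal cuts*

If $\int E\cdot\nu$ is small, the curves of $U$ are nearly minimal cuts. The next lemma shows that $q$ is then small on many of them.

**LEMMA 4.1.** *Suppose that $\|q\|_{L^2(U)}\le\delta'\le C$ and $\delta:=\eta^\varepsilon\delta'\ge\delta_0$. If $\int E\cdot\nu\le\delta^2$, there is a bundle $U'\subset U$ with*

$$m(U')\ge\tfrac12m(U),\qquad\|q\|_{L^2(U')}\le\eta^{\varepsilon/4}\delta'.$$

*Proof.* Note that $\|E\|^2+\int B(Z)\le\delta^2$.

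*Step 1: local averages.* For $\delta\le h\lesssim\delta$, let $\omega_h(x)=(2\pi h^2)^{-1}e^{-|x|/h}$. Put

$$\mathcal A(x,y)=\big|\,|\nu(y)|\mathbf p(x)-(\nu(y),0)\big|,\qquad M_h=\omega_h*|\nu|,\qquad N_h(x)=\int\omega_h(x-y)\mathcal A(x,y)\,dy.$$

Since $\nu$ is a gradient, $\int\nabla\omega_h(x-y)\cdot\nu(y)^\perp dy=0$. Therefore

$$\begin{gathered}|\omega_h*\nu-M_hp|\le N_h,\qquad sM_h\le N_h\le2M_h,\\h|\nabla M_h|\le M_h,\qquad h|p^\perp\cdot\nabla M_h|\le N_h.\end{gathered}\tag{4.5}$$

Let $\mathcal R(y)=\mathcal A(y,y)$, so that $\mathcal R\le\sqrt{2|Z|B(Z)}+2|E|$. Apply (2.3) to $\mathbf p$ with $R=L^2h$. The tail of $\omega_h$ beyond $R$ is negligible. So are the terms containing $\mathbf p-\mathbf p^\flat$, by (4.4). Up to a term negligible in $L^2$, we obtain

$$N_h\le\omega_h*\mathcal R+hG_hM_h,\qquad\|G_h\|\le CL^{7/2}.\tag{4.6}$$

We have $\|\mathcal R\|_1\le C\delta$ and $\omega_h*|Z|\le M_h+C$. The Cauchy–Schwarz inequality then gives

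$$\|N_h/(1+M_h)\|\lesssim\delta.\tag{4.7}$$

*Step 2: selection of the curves.* Take $h=h_0=C_0\delta$ and $\tau=L^{-4}$, and omit the index $h$. We show that the curves meeting $\{M<\tau\}$ carry at most half of the mass, if $C_0$ is large.

On discs of radius $h$, the function $M$ varies by a factor less than 3 from its value at the centre. It follows that $\int_{\{M\le2\tau\}}|\nu|\le C\tau$. This bounds the mass of the curves contained in $\{M\le2\tau\}$.

On each of the other curves in question, $M$ passes from $\tau$ to $2\tau$. By the coarea formula, their $\varpi$-measure is at most $\tau^{-1}\int_{\{M\le2\tau\}}|\nu^\perp\cdot\nabla M|$. Now

$$\nu(x)^\perp\cdot\nabla M(x)=\int\nabla\omega(x-y)\cdot\big(|\nu(y)|\nu(x)-|\nu(x)|\nu(y)\big)^\perp dy.$$

For any $x'\in\Omega$, the bracket has modulus at most $|\nu(y)|\mathcal A(x',x)+|\nu(x)|\mathcal A(x',y)$. Average over $x'\in\Omega\cap B(x,h)$ and use (4.6). The $\varpi$-measure is at most

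$$\frac C{\tau h}\int_{\Omega\cap\{M\le6\tau\}}MN\le C\big(C_0^{-1}+L^{-1/2}\big).$$

By (4.3), the mass of these curves is at most $C$ times this quantity, plus $\int B(\nu)\le C\delta$. This proves the assertion. Let $U'$ consist of the remaining curves, so that $M_{h_0}\ge L^{-4}$ on $U'$.

*Step 3: comparison with displaced curves.* Put $e_0=as^2-p\cdot q$. As $q\in K$, we have $F\le0$ and $e_0=e+|F|$. In particular $|q|^2+s^2\le Ce_0$. Define

$$\mathcal Y_h=\int_\Omega\Big(\frac{M_h}{1+M_h}\Big)^2e_0.$$

For $H=L^3h$ and $\chi=M_H/(1+M_H)^2$, we claim that

$$\int_\Omega\chi M_he_0\lesssim\delta\delta'+\delta\sqrt{\mathcal Y_H}.\tag{4.8}$$

Let $\beta$ be a fixed cutoff, equal to 1 near $\Gamma$ and supported where the reflection is defined. Put

$$\tilde\phi(x)=(\omega_h*\phi)(x)-\beta(x)(\omega_h*\phi)(x^*),\qquad\tilde M(x)=M_h(x)+\beta(x)M_h(x^*).$$

Then $\tilde\phi=0$ on $\Gamma$. For $x,y\in\Omega$ we have $|x^*-y|\ge\max(d(x),|x-y|/3)$. Hence the kernels $\omega_h(x-y)$ and $\omega_h(x^*-y)$ are $\lesssim\omega_H(x-y)$, and the reflected terms are negligible when $d(x)>L^2h$.

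The vector $-(Dx^*)^Tp$ differs from $p$ by at most $C|p_{\rm tan}|$, where $p_{\rm tan}$ is the tangential component. Hardy's inequality gives $\|p_{\rm tan}/d\|\lesssim1$ near $\Gamma$. With (4.7), we obtain

$$\big\|(\nabla\tilde\phi-\tilde Mp)/(1+M_H)\big\|\lesssim\delta.\tag{4.9}$$

A long curve that separates $x$ from $y$ has length at least $h$ in $B(x,|x-y|+h)$. By (4.2),

$$|\phi(x)-\phi(y)|\le h^{-1}\int_{B(x,|x-y|+h)}|\nu|.$$

Integrate against $\omega_h$, at $x$ and at $x^*$, where $\phi(x^*)=0$. Up to a negligible term,

$$|\tilde\phi-\phi|\le CL^2h\tilde M.\tag{4.10}$$

Test $\operatorname{div}q$ with the bounded function $\chi(\tilde\phi-\phi)$. This gives

$$-\int\chi q\cdot\nabla\tilde\phi\le-\int\chi q\cdot\nu+\int|\tilde\phi-\phi|\,|q\cdot\nabla\chi|+C\delta^2.\tag{4.11}$$

By (4.9), (4.7) and $s\tilde M\lesssim N_H$, the left side differs from $\int\chi\tilde Me_0$ by an amount $\lesssim\delta\sqrt{\mathcal Y_H}$.

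Since $0\le\chi\le1$, $B\ge0$ and $B(Z)-q\cdot Z\ge0$, (4.4) gives

$$-\int\chi q\cdot\nu\le\int\big(B(Z)-q\cdot Z\big)+\delta\delta'\le4\delta\delta'.$$

Finally, (4.5) gives $|\nabla\chi|\le\chi/H$ and $|p^\perp\cdot\nabla\chi|\le\chi N_H/(HM_H)$. By (2.7) and (4.10), the last integral in (4.11) is at most

$$\frac CL\int\chi\tilde Me_0+CL^C\int\chi N_H|q|,$$

up to a negligible term. The first term is absorbed on the left. The second is $\lesssim\delta\sqrt{\mathcal Y_H}$ by (4.7). This proves (4.8).

*Step 4: choice of the scale.* Fix an integer $J\ge12/\varepsilon$. Put $h_j=L^{3j}h_0$ for $j\le J^2$, and write $M_j,\mathcal Y_j$ for the corresponding quantities. We have $M_j\le\eta^{-1}$, and $M_i\lesssim M_j$ for $i\le j$.

At a point where $M_i\ge\eta$, some $j\in[i,i+J)$ satisfies $M_{j+1}\le\eta^{-2/J}M_j$. For this $j$,

$$\frac{M_{j+1}M_j}{(1+M_{j+1})^2}\gtrsim\eta^{2/J}\Big(\frac{M_i}{1+M_i}\Big)^2.$$

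The points where $M_i<\eta$ contribute at most $C\eta^2$ to $\mathcal Y_i$. Summing (4.8) over $j$, and using $\delta\le\delta'$, we get

$$\frac{\mathcal Y_i}{\delta\delta'}\lesssim\eta^{-2/J}\Big(1+\sqrt{\frac{\mathcal Y_{i+J}}{\delta\delta'}}\Big).$$

Iterate $J$ times, ending with the trivial bound $\mathcal Y_{J^2}/(\delta\delta')\le C/\eta$. The result is $\mathcal Y_0\lesssim\eta^{-5/J}\delta\delta'$. By Step 2, for small $\eta$,

$$\int_{U'}|q|^2\le\eta^{-6/J}\delta\delta'\le\eta^{\varepsilon/2}\delta'^2.\qquad■$$

*Proof of Proposition 4.1.* Say that a bundle $U$ is *corrected* if we have chosen $q'(x)\in K_x$ on it with

$$\int_Uq'\cdot\nabla v\ge0,\qquad\|q'-q\|_{L^2(U)}\le C\eta^{-\varepsilon}\sqrt{\kappa_1}.$$

We begin with the short curves. Let $O'$ be the set of points $x$ for which $\int_{B(x,R)\cap\Omega}|\operatorname{div}q|>\sqrt{\kappa_1}R$ for some $R$. By Vitali's lemma, $O'$ is covered by discs whose radii sum to at most $5\sqrt{\kappa_1}$. Thus $|O'|\le C\kappa_1$. On the short curves contained in $O'$, take $q'=0$.

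Every other short curve satisfies $\int_{\operatorname{int}\Lambda}|\operatorname{div}q|\le\sqrt{\kappa_1}|\Lambda|$. On these curves take

$$q'=(1-2\sqrt{\kappa_1})q+2\sqrt{\kappa_1}\,k,$$

where $k\in K_x$ maximizes $k\cdot\nabla v$. By (4.2) and the choice of $l_0$, the short curves are corrected.

Now let $U$ be a long bundle of mass at least $t^2$. Start with a constant $\delta'\ge\|q\|$, and put $\delta=\eta^\varepsilon\delta'$. There are three cases.

(i) If $\delta<\delta_0$, the choice $q'=0$ corrects $U$.

(ii) If $\delta\ge\delta_0$ and $\int E\cdot\nu>\delta^2$, put $k=\delta^2E/\int E\cdot\nu$. Then $k\in K$, $\|k\|\le\delta$ and $\int k\cdot\nu=\delta^2$. Take

$$q'=(1-\delta_0^2/\delta^2)q+(\delta_0^2/\delta^2)k.$$

By (4.4), $\int q'\cdot\nu\ge0$. Moreover $\|q'-q\|_{L^2(U)}\le2\eta^{-\varepsilon}\delta_0$. So $U$ is corrected.

(iii) Otherwise, apply Lemma 4.1 and start again with $U'$ and $\eta^{\varepsilon/4}\delta'$.

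Case (iii) occurs at most $O(1/\varepsilon)$ times, so the masses stay above $\eta^{13}$. We have therefore corrected a sub-bundle carrying a fixed fraction of the mass of $U$. Remove it and repeat. After $O(L)$ rounds, the uncorrected mass is less than $t^2$. Set $q'=q$ at all remaining points.

The corrected bundles are disjoint, so $q'\in\mathcal C$ for small $\eta$. We have $\int q'\cdot\nabla v\ge-Ct^2$, whereas $t\|\nabla v\|\ge ct$. This contradicts (4.1). ■

*The error bound*

**THEOREM 4.1.** *Under (1.1), for every $0<\gamma<1/3$ there is $C$ such that*

$$\operatorname{dist}_{L^2}(\sigma,\Sigma^*)\le C\big(\mathcal D(\sigma)^{\gamma/2}+\mathcal D(\sigma)^{1/2}\big)\qquad\forall\sigma\in\Sigma.$$

*Proof.* Choose $\varepsilon$ with $\gamma<1/3-2\varepsilon$, and let $\mathcal D(\sigma)\le\eta^2$ with $\eta$ small. Apply Propositions 3.1 and 4.1. A further change of size $O(t)$ in $L^2$ turns $\bar\sigma+q'$ into a field $\sigma^+\in\Sigma$, with $\|\sigma^+-\sigma\|\le C\eta^\gamma$.

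Since $|\bar\sigma+q'|\le1+W$, formula (2.2) gives $\mathcal D(\sigma^+)\le C\eta^3\le(\eta/2)^2$. Repeat with $\eta/2,\eta/4,\dots$. The resulting sequence converges to a point of $\Sigma^*$ within $C\eta^\gamma$ of $\sigma$.

When $\mathcal D(\sigma)$ is bounded away from zero, (2.2) gives $\|\sigma\|\le C\mathcal D(\sigma)^{1/2}$, and the assertion follows directly. ■

## 5. CONVERGENCE OF THE DUAL ALGORITHM

*Energy inequalities*

Assume $0<\rho<2r$. As in [2], let $P$ be the orthogonal projection of $Y$ on the range of $A$, and let $Q=I-P$. All elements of $\Sigma$ have the same projection, which we call $\lambda_P$. Put

$$\sigma^n=\lambda_P+Q\lambda^n\in\Sigma,\qquad x^n=y^n-Au,\qquad d^n=y^n-y^{n-1}.$$

Algorithm (1.2) becomes

$$Av^{n+1}=Py^n-r^{-1}(P\lambda^n-\lambda_P),\qquad P\lambda^n-\lambda_P=(1-\tfrac\rho r)(P\lambda^{n-1}-\lambda_P)-\rho Pd^n,\tag{5.1}$$

$$\sigma^n=\sigma^{n-1}-\rho Qy^n,\qquad z^n:=\sigma^n-rPd^n-(r-\rho)Qy^n\in\partial f(y^n).\tag{5.2}$$

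For $\lambda^*\in\Sigma^*$, define

$$V_n=\tfrac r2\|Px^n\|^2+\tfrac1{2\rho}\|\sigma^n-\lambda^*\|^2,\qquad R_n=\tfrac r2\|Pd^n\|^2+\tfrac\rho2\|Qy^n\|^2,\qquad X_n=\mathcal D(z^n)+R_n.$$

We have $\frac12\|x^n\|^2\le\mathcal D(z^n)\le(z^n-\lambda^*,x^n)$. Expanding (5.2) gives the identity underlying [2, (3.19)]:

$$V_{n-1}-V_n=(z^n-\lambda^*,x^n)+\tfrac r2\|Pd^n\|^2+(r-\tfrac\rho2)\|Qy^n\|^2\ge cX_n.\tag{5.3}$$

The same calculation for the difference of consecutive iterates gives

$$R_n-R_{n+1}\ge\|d^{n+1}\|^2.\tag{5.4}$$

By convexity, $\mathcal D(z^{k+1})-\mathcal D(z^k)\le(x^{k+1},z^{k+1}-z^k)$. By (5.2), the right side is at most

$$-\tfrac\rho2\|Qy^{k+1}\|^2+C\|d^{k+1}\|^2+C\|Pd^k\|^2-r\big[(Px^{k+1},d^{k+1})-(Px^k,d^k)\big].$$

Sum over $n\le k<N$ and use (5.4). The end term is handled by $r|(Px^N,d^N)|\le\frac12\mathcal D(z^N)+CR_n$. We obtain

$$X_N+\sum_{k=n}^NR_k\le CX_n\qquad(N\ge n\ge1).\tag{5.5}$$

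*Rates*

**THEOREM 5.1.** *Assume (1.1), $0<\rho<2r$ and $1/2<\theta<3/4$. For all $y^0,\lambda^0\in Y$, the multipliers of (1.2) converge strongly to some $\lambda^\infty\in\Sigma^*$, and for $n\ge1$*

$$\|A(v^n-u)\|+\|y^n-Au\|\le Cn^{-\theta},\qquad\|\lambda^n-\lambda^\infty\|\le Cn^{1/2-\theta}.$$

*The constant depends only on $\Omega,b,r,\rho,\theta$ and a bound for $\|y^0\|+\|\lambda^0\|$.*

*Proof.* Let $\gamma=1-1/(2\theta)$, so that $0<\gamma<1/3$. Let $\mathcal V_n$ be the minimum of $V_n$ over $\lambda^*\in\Sigma^*$.

The gradient of $\mathcal D$ is 1-Lipschitz and equals $x^n$ at $z^n$. Hence (5.2) gives $\mathcal D(\sigma^n)\le CX_n$. As $X_n$ is bounded, Theorem 4.1 yields $\mathcal V_n\le CX_n^\gamma$. By (5.3),

$$\mathcal V_{n-1}-\mathcal V_n\ge c\mathcal V_n^{1/\gamma}.$$

It follows that $\mathcal V_n^{1-1/\gamma}$ increases by at least a fixed amount at each step, unless $\mathcal V_n$ vanishes. Therefore $\mathcal V_n\le Cn^{1-2\theta}$. By (5.3) and (5.5), for $N\ge2n$,

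$$X_N\le C\min_{n<k\le2n}X_k\le C\mathcal V_n/n\le Cn^{-2\theta}.$$

This bounds $x^n$ and $Pd^n$. Since $|1-\rho/r|<1$, (5.1) gives the same rate for $P\lambda^n-\lambda_P$ and for $A(v^n-u)$.

Finally, take for $\lambda^*$ the point of $\Sigma^*$ nearest to $\sigma^n$. The monotonicity (5.3) gives $\|\sigma^N-\sigma^n\|\le C\sqrt{\mathcal V_n}$ for all $N\ge n$. So $\sigma^n$ converges to a point of $\Sigma^*$ at the stated rate. ■

Theorem 4.1 also improves the rate $n^{-1}$ of [10], through the standard device of restarting [22]. Apply Nesterov's method to $\mathcal D$ on $\Sigma$; each step requires one Dirichlet problem. After $N$ steps from $\sigma$, the value is at most $2\operatorname{dist}(\sigma,\Sigma^*)^2/(N+1)^2$ [23].

**COROLLARY 5.1.** *Assume (1.1). Run this method in successive cycles of $1,2,4,\dots$ steps, starting in $\Sigma$. If a cycle ends at $\sigma$ after $n$ steps in all, then for every $\varepsilon>0$*

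$$\|P\nabla f^*(\sigma)-Au\|\le Cn^{-3/2+\varepsilon},\qquad\operatorname{dist}(\sigma,\Sigma^*)\le Cn^{-1/2+\varepsilon}.$$

*Proof.* The values at the ends of the cycles satisfy $\mathcal D_{j+1}\le C4^{-j}(\mathcal D_j^\gamma+\mathcal D_j)$. They are therefore bounded, and induction gives $\mathcal D_j\le C4^{-j/(1-\gamma)}$. Use (2.1) and Theorem 4.1, with $\gamma$ close to $1/3$. ■

## 6. OPTIMALITY OF THE EXPONENTS

Our example has a continuum of minimal cuts that share part of the wall. The same geometry produces non-unique Cheeger sets in [24].

Let $\Omega$ be a smooth bounded convex domain with

$$[-6,6]\times(-1,1)\subset\Omega\subset\mathbb R\times(-1,1).$$

Put $\phi(x_1)=\max(-1,\min(1,x_1))$ and

$$\lambda^*=-\Big(\phi(x_1)\sqrt{1-x_2^2},\;x_2\Big),\qquad b=-\operatorname{div}\lambda^*=1+1_{\{|x_1|<1\}}\sqrt{1-x_2^2}.$$

These data satisfy (1.1). Since $|\lambda^*|\le1$, we have $u=0$ and $\Sigma^*=\{\sigma\in\Sigma:|\sigma|\le1\}$.

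**THEOREM 6.1.** *For these data, Theorem 4.1 is false for every $\gamma>1/3$. Moreover, let $0<\rho<2r$ and $\theta>3/4$. Neither of the estimates*

$$\|A(v^n-u)\|\le Cn^{-\theta},\qquad\operatorname{dist}(\lambda^n,\Sigma^*)\le Cn^{1/2-\theta}$$

*holds with one constant for all $n$ and all initial data satisfying $y^0=0$, $\|\lambda^0\|_\infty\le2$.*

*Proof.* Let $\tau=|x_1|-\sqrt{1-x_2^2}$. We first show that every $\sigma\in\Sigma^*$ equals $\lambda^*$ on $\{2<\tau<4\}$. Consider

$$v_h=\min\big(2,(4-\tau)_+\big)\,\min\big(1,(1-|x_2|)/h\big)\in W^{1,1}_0(\Omega).$$

On $\{2<\tau<4\}$ we have $\lambda^*=-\nabla\tau/|\nabla\tau|$, and on the straight walls $\lambda^*$ is the inner normal. Hence $\int(|\nabla v_h|-\lambda^*\cdot\nabla v_h)\to0$ as $h\to0$. The integral is unchanged when $\lambda^*$ is replaced by $\sigma$, and its integrand remains nonnegative. This proves the assertion.

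Choose smooth nondecreasing functions $\chi(x_1)$ and $\beta(x_2)$ as follows. We take $\chi=0$ for $x_1\le-\frac12$ and $\chi=1$ for $x_1\ge\frac12$. We take $\beta'=0$ for $|x_2|\ge\frac12$ and $\beta'\ge1$ for $|x_2|\le\frac14$. Let $\varphi\ne0$ be smooth and supported in $B((4,0),\frac14)$. For small $\kappa$, put

$$\sigma_\kappa=\lambda^*+\kappa\,(\chi\beta',-\chi'\beta)+c\,\nabla^\perp\big(\kappa\varphi\sin(\tau/\sqrt\kappa)\big)\in\Sigma.$$

For $x_1\le-\frac12$ nothing has changed. For $|x_1|\le\frac12$ we have $|\lambda^*|^2\le1-\frac34(1-x_2^2)$. In this region, $|\sigma_\kappa|$ therefore exceeds 1 only within $C\kappa$ of the walls, and by at most $C\kappa$.

For $x_1\ge\frac12$, the second term lowers the squared modulus by at least $\kappa\beta'/2$. The principal part of the third term is orthogonal to $\lambda^*$, so that term changes the squared modulus by $O(c\kappa)$. For small $c$, we have $|\sigma_\kappa|\le1$ in this region. Consequently

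$$\mathcal D(\sigma_\kappa)\le C\kappa^3,\qquad\operatorname{dist}(\sigma_\kappa,\Sigma^*)\ge c\sqrt\kappa,$$

which proves the first statement.

Start (1.2) from $y^0=0$, $\lambda^0=\sigma_\kappa$. Then $|y^1|=(|\sigma_\kappa|-1)_+/(1+r)$, so $X_1\le C\kappa^3$. By (5.2) and (5.5), $\|\sigma^n-\sigma_\kappa\|\le C\sqrt{n\kappa^3}$. For $n=\lfloor c'\kappa^{-2}\rfloor$, with $c'$ small, we get

$$\operatorname{dist}(\lambda^n,\Sigma^*)\ge\operatorname{dist}(\sigma^n,\Sigma^*)\ge cn^{-1/4}.\tag{6.1}$$

This excludes the estimate for the multiplier.

Suppose that the velocity estimate held; we may assume $\theta\le1$. Inequalities (5.3) to (5.5) give, uniformly, $X_n\le C/n$ and then $R_n\le C/n^2$. By (5.1), $\|y^n\|\le Cn^{-\theta}$. Since $u=0$, we have $\mathcal D(z^n)=\frac12\|y^n\|^2$, and so $X_n\le Cn^{-2\theta}$. Now (5.5) gives

$$\sum_{n<k\le2n}\|\sigma^k-\sigma^{k-1}\|\le Cn^{1/2-\theta}.$$

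Summing over dyadic blocks contradicts (6.1). ■

## CONCLUSION

Under (1.1), the worst-case exponents of the dual algorithm are $3/4$ for the velocity and $1/4$ for the stress, for every stepsize $0<\rho<2r$. The stress converges strongly although it need not be unique. The difference between the two exponents agrees with the slower convergence of the multiplier observed in [2].

We have not proved the endpoint $\theta=3/4$. The lower bound uses a nonconstant load at the yield limit, and initial data depending on $n$; particular flows may converge faster. Our estimates concern the iteration in function space, and we do not prove a bound for finite element iterates that is uniform in both the mesh size and $n$. Cross sections with corners or holes, and flows that are not unidirectional, are not covered.
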